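\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ABB}{\mathsf{AB\bar{B}}}
\newcommand{\ABBsim}{\mathsf{AB\bar{B}}{\sim}}
\newcommand{\AABB}{\mathsf{A\bar{A}B\bar{B}}}
\newcommand{\AABBsim}{\mathsf{A\bar{A}B\bar{B}}{\sim}}
\newcommand{\dA}{\langle\mathsf{A}\rangle}
\newcommand{\dAbar}{\langle\mathsf{\bar{A}}\rangle}
\newcommand{\dB}{\langle\mathsf{B}\rangle}
\newcommand{\dBbar}{\langle\mathsf{\bar{B}}\rangle}
\newcommand{\dR}{\langle\mathsf{R}\rangle}
\newcommand{\bA}{[\mathsf{A}]}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\zero}{\mathsf{zero}}
\newcommand{\lft}{\mathsf{left}}
\newcommand{\rgt}{\mathsf{right}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\rank}{\mathsf{rank}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
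\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Short Proof that Finite Synthesis for $\ABBsim$ is Decidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Montanari and Sala introduced a synthesis game for interval temporal logic, in
which two players label intervals with proposition letters and announce the
truth values of temporal requests. Their main theorem concerns the logic
$\ABBsim$ of the relations \emph{meets}, \emph{begun by}, and \emph{begins},
with an equivalence relation on points: over finite linear orders, its synthesis
problem is decidable and not primitive recursive. We give a short proof, which
needs no atoms and no contraction of strategy trees. Decidability follows from
one finite automaton, a move-copying argument, and Higman's lemma. The lower
bound follows from a direct encoding of counter machines. When only subformulas
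of the specification are announced, the same encoding yields their other
negative results: synthesis for $\ABB$ is not primitive recursive over finite
orders and undecidable over $\bbN$, and synthesis for $\AABB$ is undecidable
over finite orders. These three results need some such convention, because the
original definition, read literally, makes the game no harder than
satisfiability.
\end{abstract}

\section{Introduction}

Church's synthesis problem asks whether a system can meet a specification
whatever its environment does. B\"uchi and Landweber solved it for monadic
second-order specifications over the natural numbers \cite{BL69}. Montanari and
Sala \cite{MS14} posed it for Halpern and Shoham's logic of intervals
\cite{HS91}, and studied fragments whose satisfiability problem was already
understood. For $\ABB$, satisfiability is EXPSPACE-complete over finite orders
and over $\bbN$ \cite{MPSS10}. For $\AABB$ \cite{MPS10} and $\ABBsim$
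\cite{MS13}, it is decidable over finite orders, but not primitive recursive.
The main theorem of \cite{MS14} states that finite synthesis for $\ABBsim$ is
also decidable and not primitive recursive.

The decidability proof in \cite{MS14} passes from interval structures to compass
structures labeled by atoms, using a correspondence from \cite{MS13}. It then
represents a strategy by a tree, and shrinks the tree by pruning a subtree,
renaming its intervals, and grafting it higher up. The hard step is to show that
the outcome is again a winning strategy, and that step is only sketched. The
theorem reappears in the journal version \cite{MS22}. We have seen only the
abstract of that version, so our comparisons refer to \cite{MS14}. We know of no
other proof.

In this paper, we prove the theorem without transforming any tree. A finite
automaton reads the intervals that start at a given point, and its state colors
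that point. Positions of the game thus become colored equivalence relations. If
one position embeds in another, the system wins from the smaller at least as
quickly as from the larger, by copying moves. Hence, along a play in which the
time needed to win keeps decreasing, no position embeds in a later one. Higman's
lemma then gives a computable bound on the number of rounds needed to win.

Two ingredients come from the earlier proofs. The embedding order is that of
\cite{MS14}, with automaton states in place of atoms, and the map along which we
copy is the one behind the contractions of \cite{MPSS10,MS14}. Combining
monotonicity with a well-quasi-order is a standard method for infinite-state
systems and games \cite{FS01,ABO08}. The simplification lies in the automaton,
which absorbs the bookkeeping of requests, and in comparing winning times, which
replaces the contraction lemma by an inequality.

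We also reprove the lower bounds of \cite{MS14}, all from one formula. Here we
use Demri and Lazi\'c's idea of pairing the increments of a faulty counter
machine with its decrements \cite{DL09}. Such machines were applied to interval
logics, with a different encoding, in \cite{BDMSS12}. The lower bounds for $\ABB$
and $\AABB$ are proved for the game in which only subformulas of the
specification are announced. The results for $\ABBsim$ hold both for that game
and for the literal definition of \cite{MS14}.

Sections~\ref{sec:logic} and~\ref{sec:game} present the logic and the game.
Section~\ref{sec:lower} proves the lower bounds, and Table~\ref{tab} there lists
all the results. Section~\ref{sec:dec} proves decidability and can be read
without Section~\ref{sec:lower}.

\section{The logic $\AABBsim$ and three of its fragments}\label{sec:logic}

Formulas of $\AABBsim$ are generated by the grammar
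\[
\varphi ::= a \mid \neg\varphi \mid \varphi\vee\varphi \mid \dR\varphi
\qquad (R\in\{A,\bar A,B,\bar B\}),
\]
where $a$ ranges over proposition letters, one of which is written $\sim$. We
identify $\neg\neg\psi$ with $\psi$ and write $[\mathsf R]\psi$ for
$\neg\dR\neg\psi$. The fragment $\ABBsim$ omits $\dAbar$, the fragment $\AABB$
omits $\sim$, and $\ABB$ omits both.

A \emph{domain} is $\bbN$ or a set $\{0,\dots,n\}$. Its \emph{intervals} are the
pairs $[x,y]$ of points with $x\le y$. An \emph{interval structure} assigns a set
of letters to each interval of a domain, so that $\sim$ holds on $[x,y]$ exactly
when $x$ and $y$ are related by some fixed equivalence relation. Letters and
Boolean connectives have their usual meaning, and the modalities are read at
$[x,y]$ as follows:
\[
\begin{array}{ll@{\qquad}ll}
\dA\psi: & \psi\text{ holds on some }[y,z]; &
\dB\psi: & \psi\text{ holds on some }[x,z]\text{ with }z<y;\\[2pt]
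\dAbar\psi: & \psi\text{ holds on some }[z,x]; &
\dBbar\psi: & \psi\text{ holds on some }[x,z]\text{ with }z>y.
\end{array}
\]
A \emph{model} of $\varphi$ is an interval structure in which $\varphi$ holds on
$[0,0]$. In particular, the models of $\bA\bA\psi$ are the structures in which
$\psi$ holds everywhere.

\section{The synthesis game for interval temporal logic}\label{sec:game}

Let $\Sigma$ be the set of letters occurring in a formula $\varphi$. A
\emph{request} is a formula $\dR\psi$ over $\Sigma$. A \emph{request set} for
$\varphi$ is a finite set $T$ of requests that contains every request occurring
as a subformula of $\varphi$ or of a member of $T$. A \emph{label} is a subset of
$\Sigma\cup T$.

\begin{definition}
An \emph{instance} is a triple $(\varphi,T,\Gamma)$, where $T$ is a request set
for $\varphi$ and $\Gamma\subseteq\Sigma\cup T$. Its game is played by Spoiler
(he) and Duplicator (she) in rounds $y=0,1,2,\dots$ In round $y$ they label the
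intervals $[0,y],\dots,[y,y]$, which form \emph{row $y$}. Spoiler picks an
unlabeled interval of the row and a subset of $\Gamma$. Duplicator answers with a
subset of $(\Sigma\cup T)\setminus\Gamma$, and the interval receives the union of
the two sets. This is repeated until the row is complete.
\end{definition}

A \emph{board} $P$ assigns a label $P(x,y)$ to every interval $[x,y]$ of a
domain. It has \emph{height} $n$ if the domain is $\{0,\dots,n\}$. Its
\emph{prefixes} are its restrictions to finite domains contained in its own. A
play produces a board of height $n$ at the end of round $n$, and a board over
$\bbN$ in the limit.

For $x\le y$, we write both $x\sim_P y$ and $y\sim_P x$ when ${\sim}\in P(x,y)$.
If ${\sim}\notin\Sigma$, we let $\sim_P$ relate all points. A board is
\emph{successful} if $\sim_P$ is an equivalence relation, the letters of the
board form a model of $\varphi$, and each label contains exactly those requests
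of $T$ that hold on its interval in this model.

\begin{definition}
An instance is positive for \emph{finite synthesis} if Duplicator has a strategy
under which every play produces a successful board of finite height. It is
positive for \emph{$\bbN$-synthesis} if she has a strategy under which the limit
board is always successful.
\end{definition}

This is the game of \cite{MS14}, with the request set made a parameter. Two
choices matter. The \emph{minimal} request set consists of the requests that are
subformulas of $\varphi$. The \emph{extended} request set, used in \cite{MS14}
under the name $\mathsf{TF}^+(\varphi)$, consists of all $\dR\psi$ and
$\dR\neg\psi$ with $\psi$ a subformula of $\varphi$. For the fragments without
$\dAbar$, one may let $R$ range over all four relations or over $A,B,\bar B$
only. Everything we say about the extended set holds under both readings.

The extended set obliges Duplicator to predict Spoiler's letters, with the
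following effect.

\begin{proposition}\label{prop:literal}
\textup{(a)} If $\Gamma=\emptyset$, then, for any $T$, the instance is positive
for finite synthesis (resp., $\bbN$-synthesis) if and only if $\varphi$ has a
finite model (resp., a model over $\bbN$).
\textup{(b)} If $\Gamma\ne\emptyset$ and $T$ is extended, then Spoiler can ensure
that no board with more than one point is successful.
\end{proposition}

\begin{proof}
(a) A successful board gives a model. Conversely, Duplicator can read all her
answers off a fixed model.

(b) Suppose that $\Gamma$ contains a letter $a$. In each round $n\ge1$, Spoiler
puts $a$ on $[0,n]$ if and only if $\dBbar a\notin P(0,n-1)$. On the board of
height $n$, the label of $[0,n-1]$ is then wrong. On the limit board, either
$\dBbar a$ is omitted from some $P(0,n-1)$ although it is true there, or it is
never omitted, and then it is false on $[0,0]$.

If $\Gamma$ contains a request $\dB\psi$, Spoiler puts it on $[0,0]$, where it is
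false. If $\Gamma$ contains any other request, he puts it on $[0,1]$ but on
neither $[0,0]$ nor $[1,1]$. No interval structure has this pattern.
\end{proof}

With the extended set, then, an instance is a satisfiability question or is
settled by round $0$. In view of \cite{MPSS10,MPS10}, the lower bounds stated in
\cite{MS14} for $\ABB$ and $\AABB$ require a smaller request set, and we prove
them for the minimal one. Our decidability argument does not rest on this
collapse: it applies to every request set in which $\dAbar$ does not occur.

\section{Undecidability and complexity: a single reduction}\label{sec:lower}

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
Logic & Order & Request set & Synthesis & Theorem\\\hline
$\ABBsim$ & finite & minimal or extended & decidable, not primitive recursive
 & \ref{thm:lower}, \ref{thm:main}\\
$\ABB$ & finite & minimal & decidable, not primitive recursive
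 & \ref{thm:lower}, \ref{thm:main}\\
$\ABB$ & $\bbN$ & minimal & undecidable & \ref{thm:lower}\\
$\AABB$ & finite & minimal & undecidable & \ref{thm:lower}\\\hline
\end{tabular}
\caption{The results of \cite{MS14}, with the request sets for which we prove
them.}\label{tab}
\end{table}

A \emph{counter machine} $\cM$ has finitely many states, an initial state, a set
of final states, and a finite set $\Delta$ of transitions. Each transition has a
source, a target, and an instruction $\inc_i$, $\dec_i$, or $\zero_i$ on some
counter $i$. A \emph{path} is a nonempty sequence $t_0t_1\cdots$ of consecutive
transitions that starts in the initial state. A finite path is \emph{accepting}
if it ends in a final state, and an infinite one if it enters final states
infinitely often.

We execute a path with all counters initially $0$, and we let a decrement leave a
counter of value $0$ unchanged. The path is a \emph{weak computation} if counter
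$i$ is $0$ at every test $\zero_i$. It is an \emph{exact computation} if, in
addition, no decrement is applied to a counter of value $0$.

\begin{theorem}[{\cite{Min67} and \cite[Theorem 2.9]{DL09}}]\label{thm:cm}
It is undecidable whether a counter machine has a finite accepting exact
computation, and whether it has an infinite accepting weak computation. Whether
it has a finite accepting weak computation is not primitive recursive.
\end{theorem}

In \cite{DL09}, the claims on weak computations are phrased for machines whose
counters may increase spontaneously. The executable paths are the same. Indeed, a
decrement at $0$ is a spontaneous increase followed by an ordinary decrement.
Conversely, by induction along a path, the values in any execution with
spontaneous increases are at least ours, so a test passed there is passed here.

In the two problems on finite computations, we assume that every transition into
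a final state is an increment. This is arranged by appending one last increment,
which leads to a new, unique final state.

A \emph{matching} of a path is a partial function $\mu$ on its positions such
that:
\begin{itemize}
\item[(M1)] if $\mu(x)=y$, then $x<y$, and $t_x$ increments a counter that $t_y$
decrements;
\item[(M2)] if $x<z$ and $t_x$ increments a counter that $t_z$ tests, then
$\mu(x)$ is defined and $\mu(x)<z$.
\end{itemize}
A matching is \emph{onto} if its range contains the position of every decrement.

\begin{lemma}\label{lem:match}
A path is a weak computation if and only if it has an injective matching. It is
an exact computation if and only if it has an injective matching that is onto.
\end{lemma}

\begin{proof}
Given a computation, pair each decrement of a positive counter with an earlier,
still unpaired increment of that counter. The value of a counter is always the
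number of its unpaired increments. So we obtain an injective matching, which is
onto in the exact case.

Conversely, let $\mu$ be an injective matching, and suppose that a test $t_z$
finds its counter positive. Let $u<z$ be the last position such that this counter
is $0$ just before $t_u$. Its value at $z$ is the number of its increments minus
the number of its decrements among $t_u,\dots,t_{z-1}$. But $\mu$ maps the former
injectively to the latter, a contradiction. If $\mu$ is also onto, no initial
segment of the path has more decrements than increments of any counter, so no
decrement is applied at $0$.
\end{proof}

We encode a path by writing $t_y$ on $[y,y]$, and a matching by writing a letter
$p$ on the intervals $[x,\mu(x)]$. The letters are the transitions, $p$, and two
more letters $s$ and $e$. Put
\[
\pi=\neg\dB(p\vee\neg p),\quad
\lft(\alpha)=\dB(\pi\wedge\alpha),\quad
\rgt(\alpha)=\dA(\pi\wedge\alpha),\quad
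\Y\alpha=\dB\alpha\wedge\neg\dB\dB\alpha .
\]
On $[x,y]$, the formula $\pi$ says that $x=y$. The formula $\lft(\alpha)$ says
that $x<y$ and $\alpha$ holds on $[x,x]$, and $\rgt(\alpha)$ says that $\alpha$
holds on $[y,y]$. Finally, $\Y\alpha$ says that $[x,y-1]$ is the shortest
interval starting at $x$ on which $\alpha$ holds.

In formulas, an instruction stands for the disjunction of the transitions that
carry it. Likewise, $\mathsf{init}$, $\mathsf{fin}$, and $\mathsf{next}_t$ are
the disjunctions of the transitions that leave the initial state, enter a final
state, and leave the target of $t$, respectively. Let $\chi$ be the conjunction
of
\begin{align}
&\textstyle \pi\to\bigvee_{t\in\Delta}\bigl(t\wedge\bigwedge_{t'\ne t}\neg t'\bigr),
 \label{f1}\\
&\textstyle \bigwedge_{t\in\Delta}\bigl(\Y(\pi\wedge t)\to\rgt(\mathsf{next}_t)\bigr)
 \;\wedge\;\dA\,\rgt(\mathsf{fin}), \label{f2}\\
&\textstyle p\to\bigl(\neg\dB p\wedge\bigvee_i(\lft(\inc_i)\wedge\rgt(\dec_i))\bigr),
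 \label{f3}\\
&\textstyle \bigwedge_i\bigl((\lft(\inc_i)\wedge\rgt(\zero_i))\to\dB p\bigr),
 \label{f4}
\end{align}
and let $\Phi(\xi)=\mathsf{init}\wedge\bA\bA(\chi\wedge\xi)$. Together with
$\mathsf{init}$, formulas \eqref{f1} and \eqref{f2} say that the points spell an
accepting path, whether the domain is finite or infinite. Formulas \eqref{f3} and
\eqref{f4} say that $p$ is the graph of a matching $\mu$ of this path. We build
$\xi$ from
\begin{align*}
\psi_{\mathit{onto}}&=\textstyle\bigwedge_i\bigl((\pi\wedge\dec_i)\to\dAbar p\bigr),\\
\psi_{\sim}&=\textstyle(p\to{\sim})\wedge
 \bigwedge_i\neg\bigl({\sim}\wedge\lft(\inc_i)\wedge\rgt(\inc_i)\bigr),\\
\psi_{\mathit{echo}}&=\Y\Y p\to\bigl(\Y(\Y p\wedge s)\leftrightarrow\rgt(e)\bigr).
\end{align*}
The first formula says that $\mu$ is onto. The other two force injectivity, by
means of $\sim$ as in \cite{MS13} and by means of Spoiler as in \cite{MS14}.
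Explicitly, $\psi_{\mathit{echo}}$ holds everywhere if and only if, whenever
$\mu(x)=y$ and $y+2$ is in the domain,
\begin{equation}\label{echo}
s\text{ holds on }[x,y+1]\iff e\text{ holds on }[y+2,y+2].
\end{equation}
The first step of delay lets Spoiler see $p$ before he chooses $s$. The second
lets Duplicator see $s$ before she announces any request that depends on it.

\begin{lemma}\label{lem:red}
Take the minimal request set and $\Gamma=\{s\}$. Then
$\Phi(\psi_{\mathit{echo}})$ is positive for finite synthesis (resp.,
$\bbN$-synthesis) if and only if $\cM$ has a finite (resp., infinite) accepting
weak computation. Moreover, $\Phi(\psi_{\mathit{echo}}\wedge\psi_{\mathit{onto}})$
is positive for finite synthesis if and only if $\cM$ has a finite accepting
exact computation.
\end{lemma}

\begin{proof}
Suppose that Duplicator has a winning strategy. In each round $y+1$, let Spoiler
put $s$ only on $[x,y+1]$, where $x$ is least with $p\in P(x,y)$, and nowhere if
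there is no such $x$. The play produces a successful board, and thus an accepting
path with a matching $\mu$. By \eqref{echo}, a point $y$ has at most one preimage
under $\mu$ whenever $y+2$ is in the domain. Over $\bbN$, this makes $\mu$
injective. On a board of height $n$, the transition $t_n$ is an increment, so
only $n-1$ can have several preimages, and we discard all but one of them. This
preserves the range of $\mu$. It also preserves (M2), because no test comes after
position $n-1$. Lemma~\ref{lem:match} now gives the required computation.

Conversely, Duplicator fixes a computation and a matching as in
Lemma~\ref{lem:match}. These determine the intended domain, the transition
letters, and $p$. She writes $e$ only where \eqref{echo} requires it. As $\mu$ is
injective, these requirements never conflict, so the letters form a model
whatever Spoiler does.

She can also announce all requests correctly. Those that mention neither $s$ nor
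$e$ have values known from the start. The two that come from the prefix $\bA\bA$
are false everywhere. The remaining ones are $\rgt(e)$, $\dB(\Y p\wedge s)$, and
$\dB\dB(\Y p\wedge s)$, whose values in a row are determined by the earlier rows.
\end{proof}

\begin{theorem}\label{thm:lower}
With the minimal or the extended request set, finite synthesis for $\ABBsim$ is
not primitive recursive. With the minimal request set, finite synthesis for
$\ABB$ is not primitive recursive, and both $\bbN$-synthesis for $\ABB$ and
finite synthesis for $\AABB$ are undecidable.
\end{theorem}

\begin{proof}
All the formulas above are computable from $\cM$ in polynomial time. The claims
on $\ABB$ and $\AABB$ follow from Theorem~\ref{thm:cm} and Lemma~\ref{lem:red}.

For $\ABBsim$, take $\Phi(\psi_\sim)$ and $\Gamma=\emptyset$. In a model of this
formula, $\mu$ is injective: two points with the same image would be equivalent
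and would increment the same counter, which $\psi_\sim$ forbids. Conversely, an
accepting path with an injective matching gives a model, whose equivalence
classes are the pairs $\{x,\mu(x)\}$ and the remaining singletons. Now apply
Proposition~\ref{prop:literal}(a), Lemma~\ref{lem:match}, and
Theorem~\ref{thm:cm}.
\end{proof}

\section{Decidability of finite synthesis for $\ABBsim$}\label{sec:dec}

Fix an instance $(\varphi,T,\Gamma)$ in which $\dAbar$ does not occur. All boards
in this section are finite. We first express success by means of a finite
automaton.

Every subformula $\psi$ of $\varphi$ or of a member of $T$ is a Boolean
combination of elements of $\Sigma\cup T$. For a label $\sigma$, we write
$\sigma\Vdash\psi$ if this combination is true when exactly the elements of
$\sigma$ are true. A board $P$ is \emph{coherent} if $\sim_P$ is an equivalence
relation, $P(0,0)\Vdash\varphi$, and any two labels in the same row contain the
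same requests of the form $\dA\psi$. Prefixes of coherent boards are coherent.

\emph{Column $x$} of a board $P$ of height $n$ is the word
$P(x,x)P(x,x+1)\cdots P(x,n)$. Let $L$ be the set of words
$\sigma_0\cdots\sigma_\ell$ of labels such that, for all requests in $T$ and all
$i\le\ell$,
\begin{align*}
\dB\psi\in\sigma_i &\iff \sigma_j\Vdash\psi\text{ for some }j<i,\\
\dBbar\psi\in\sigma_i &\iff \sigma_j\Vdash\psi\text{ for some }j>i,\\
\dA\psi\in\sigma_0 &\iff \sigma_j\Vdash\psi\text{ for some }j.
\end{align*}
For each request, the condition can be checked by a finite automaton, reading
from right to left in the second case. Hence we can construct a complete
deterministic automaton for $L$, with a finite set $C$ of states. The
\emph{color} of a point $x$ in $P$ is the state reached on column $x$.

\begin{lemma}\label{lem:col}
A board is successful if and only if it is coherent and all its points have
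accepting colors.
\end{lemma}

\begin{proof}
Consider the following statement: for all intervals $[x,y]$ and all subformulas
$\psi$ as above, $P(x,y)\Vdash\psi$ if and only if $\psi$ holds on $[x,y]$.

If $P$ is successful, the statement is true for letters and requests, and hence
for all $\psi$. Coherence and the conditions defining $L$ then follow from the
semantics.

Conversely, let $P$ be coherent with all its columns in $L$. We prove the
statement by induction on $\psi$. Letters and Boolean connectives are immediate,
and the first two conditions on $L$ handle $\dB$ and $\dBbar$. By coherence,
$\dA\psi\in P(x,y)$ if and only if $\dA\psi\in P(y,y)$. By the third condition,
this means that $P(y,z)\Vdash\psi$ for some $z$, which completes the induction.
Applied to $\varphi$ and to the members of $T$, the statement shows that $P$ is
successful.
\end{proof}

For coherent boards $P$ and $Q$, we write $P\preceq Q$ if there is a
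color-preserving injection $f$ from the points of $P$ to the points of $Q$ such
that $x\sim_P x'$ if and only if $f(x)\sim_Q f(x')$. The injection need not
respect the order of the points.

The game can be continued from any board $P$. Let $\rank(P)$ be the least $k$
such that Duplicator can force a successful board within $k$ further rounds, and
let $\rank(P)=\infty$ if there is no such $k$. Thus the boards of rank $0$ are the
successful ones. A board of finite rank is a prefix of a successful board, so it
is coherent.

\begin{lemma}\label{lem:copy}
If $P\preceq Q$, then $\rank(P)\le\rank(Q)$.
\end{lemma}

\begin{proof}
Assume that $\rank(Q)$ is finite. Let $m$ and $n$ be the heights of $P$ and $Q$,
and extend the injection $f$ by $f(m+j)=n+j$ for $j\ge1$. Then
$[x,m+j]\mapsto[f(x),n+j]$ maps row $m+j$ injectively into row $n+j$.

While playing from $P$, Duplicator runs a private play from $Q$, in which she
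follows a strategy that wins within $\rank(Q)$ rounds. When Spoiler picks $[x,y]$
and a set $\sigma\subseteq\Gamma$, she lets her private opponent pick
$[f(x),f(y)]$ and $\sigma$, and she copies her private answer. When the real row
is complete, she finishes the private row by letting that opponent make arbitrary
moves on the intervals left over.

After some number $j\le\rank(Q)$ of rounds, the private board $Q'$ is successful.
The real board $P'$ then satisfies
\begin{equation}\label{copy}
P'(x,y)=Q'(f(x),f(y))\qquad\text{whenever }x\le y\text{ and }m<y\le m+j.
\end{equation}
We check that $P'$ meets the conditions of Lemma~\ref{lem:col}.

First, $x\sim_{P'}x'$ if and only if $f(x)\sim_{Q'}f(x')$. This is the hypothesis
when $x,x'\le m$, and it follows from \eqref{copy} otherwise. So $\sim_{P'}$ is an
equivalence relation. Each new row of $P'$ takes its labels from a single row of
$Q'$, and the old rows are those of the coherent board $P$. Hence $P'$ is
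coherent.

Second, $x$ has the same color in $P'$ as $f(x)$ has in $Q'$. For $x\le m$, the
two columns led to the same state and have since been extended by the same word.
For $x>m$, they are equal. So all colors of $P'$ are accepting.
\end{proof}

We call a coherent board \emph{bad} if its prefixes $P_0,P_1,\dots$, indexed by
height, satisfy $P_i\not\preceq P_j$ for all $i<j$. Prefixes of bad boards are
bad.

Recall that a quasi-order is a \emph{well-quasi-order} if every infinite sequence
$u_0,u_1,\dots$ has $u_i\le u_j$ for some $i<j$. Higman's lemma \cite{Hig52}
states that if $X$ is well-quasi-ordered, then so is the set $X^*$ of finite
words over $X$, where $v\le w$ means that $v$ is letter by letter below some
subsequence of $w$.

\begin{lemma}\label{lem:bound}
One can compute from $\varphi$ and $T$ a number $N$ such that every bad board has
height less than $N$.
\end{lemma}

\begin{proof}
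Write each equivalence class of a coherent board as the word of the colors of its
points, and list the classes in any order. This gives an element of $(C^*)^*$.
With $C$ ordered by equality, this set is well-quasi-ordered, by two applications
of Higman's lemma. If the element for $P$ is below the one for $Q$, then distinct
classes of $P$ embed, with their colors, in distinct classes of $Q$, so
$P\preceq Q$.

Hence there is no infinite sequence of bad boards, each extending the previous
one by a row. There are finitely many boards of each height, so by K\"onig's
lemma there are finitely many bad boards. Since badness is decidable, we can try
$N=0,1,2,\dots$ until no board of height $N$ is bad. No higher board is bad
either.
\end{proof}

\begin{theorem}\label{thm:main}
Finite synthesis is decidable for instances $(\varphi,T,\Gamma)$ in which
$\varphi$ is an $\ABBsim$ formula and $T$ is either the extended request set or
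any request set without $\dAbar$, such as the minimal one.
\end{theorem}

\begin{proof}
Assume first that $\dAbar$ does not occur in $T$, and take $N$ from
Lemma~\ref{lem:bound}. We claim that, if Duplicator wins at all, she can force a
successful board of height less than $N$. The first $N$ rounds form a finite game,
so exhaustive search then decides the problem.

Fix a winning strategy. The plays that follow it, cut at their first successful
board, form a finitely branching tree with no infinite branch. This tree is
finite by K\"onig's lemma. So every board $P_0$ that the strategy can produce in
round $0$ has some finite rank $k$, and it suffices to show that $k<N$.

A board of finite rank $r>0$ has a one-row extension of rank exactly $r-1$.
Indeed, Duplicator can force the next board to have rank at most $r-1$, and if
all the outcomes had smaller rank, she would win within $r-1$ rounds. Starting
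from $P_0$, we therefore find successive extensions $P_0,P_1,\dots,P_k$ of ranks
$k,k-1,\dots,0$. By Lemma~\ref{lem:copy}, $P_i\not\preceq P_j$ for $i<j$. So $P_k$
is a bad board of height $k$, and $k<N$.

It remains to treat the extended set when it includes $\dAbar$-requests. By
Proposition~\ref{prop:literal}, if $\Gamma=\emptyset$ we may replace it by the
minimal set, and otherwise it is enough to examine round $0$.
\end{proof}

\section{Conclusion}

We reproved that finite synthesis for $\ABBsim$ is decidable and not primitive
recursive. Decidability comes from one property of the game: once requests are
announced, each column can be checked on its own, so removing points from a
position never slows Duplicator down. The modality $\dAbar$ destroys this
property, since it lets a new point depend on an old one for a witness. In our
reduction, with the minimal request set, that dependence is the single conjunct
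$\psi_{\mathit{onto}}$, which turns weak computations into exact ones and makes
finite synthesis undecidable.

\end{document}
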